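# On the Performance Guarantees of Greedy Heuristics for the Minimum Number of Matches Problem

Claude

*Autonomous unpublished manuscript*

## Abstract

Heat recovery network design requires pairing hot and cold streams using few matches. Letsios, Kouyialis and Misener state that their greedy packing heuristic LHM-LP is $O(\log n+\log(h_{\max}/\epsilon))$-approximate for this problem. We cannot give a simpler proof of that theorem at full strength, because it is false. On an explicit family with $n$ hot streams and integer heat loads below $n^2$, the heuristic loses a factor of more than $(n-1)/2$. Moreover, no polynomial algorithm attains the stated ratio unless $\mathcal P=\mathcal{NP}$. We give short proofs of two positive results: (i) a corrected guarantee for LHM-LP, which implies the stated one when the number of temperature intervals is bounded, and (ii) the same authors' tight 1.5 guarantee for a single temperature interval, at full strength.

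## 1. Introduction

A heat exchanger network saves energy by letting hot process streams warm cold ones. Sequential design first fixes the utility loads and then decides which pairs of streams exchange heat. The second step is the *minimum number of matches* problem (Cerda and Westerberg 1983, Papoulias and Grossmann 1983), which is strongly $\mathcal{NP}$-hard (Furman and Sahinidis 2001).

Furman and Sahinidis (2004) obtain approximation ratios of 2 for one temperature interval and $O(k)$ for $k$ intervals. Letsios, Kouyialis and Misener (2018), henceforth LKM, improve the first ratio to 1.5 with Algorithm Improved Greedy (IG). Chen et al. (2025) reach every ratio above $6/5$ for the same case using set packing. For the general problem, LKM propose Algorithm Largest Heat Match LP-based (LHM-LP). Its guarantee is their principal positive result, and we regard it as their main theorem.

> **Claim (LKM, Theorem 7).** With $n$ hot streams, maximum hot stream load $h_{\max}$ and precision $\epsilon$, the approximation ratio of LHM-LP is $O(\log n+\log(h_{\max}/\epsilon))$.

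The survey of Letsios et al. (2020) also reports a logarithmic ratio for greedy packing, and we know of no earlier correction.

This manuscript disproves the Claim and establishes a replacement. We present (i) a counterexample with constant flow rate heat capacities, (ii) a corrected guarantee, and (iii) a hardness result showing that changing the algorithm cannot rescue the Claim. We also prove the guarantee of IG (LKM, Theorem 3) by a single double count.

Section 2 defines the problem. Section 3 treats its approximability, and Section 4 treats one temperature interval. Section 5 gives the one lemma needed for the corrected guarantee. Section 6 contains the counterexample and the correction. Sections 7 and 8 compare the proofs with earlier work and conclude. All proofs are in the appendices.

## 2. Minimum Number of Matches

This section recalls the LKM setting. Table 1 lists the symbols.

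**Table 1: Nomenclature**

| Name | Description |
|---|---|
| $H,\ C$ | Sets of $n$ hot streams and $m$ cold streams |
| $T=\{1,\dots,k\}$ | Temperature intervals, hottest first |
| $\sigma_{i,s},\ \delta_{j,t}$ | Supply of $i\in H$ in interval $s$, demand of $j\in C$ in interval $t$ |
| $h_i,\ c_j,\ h_{\max}$ | Loads $\sum_s\sigma_{i,s}$ and $\sum_t\delta_{j,t}$, and $\max_i h_i$ |
| $R_u$ | Residual capacity $\sum_i\sum_{s\le u}\sigma_{i,s}-\sum_j\sum_{t\le u}\delta_{j,t}$ |
| $N$ | Total number of nonzero values $\sigma_{i,s}$ and $\delta_{j,t}$ |
| $\bar k=N/(n+m)$ | Mean number of intervals occupied by a stream, so $\bar k\le k$ |
| $v,\ v^*$ | Number of matches of a heuristic and of an optimal solution |

### 2.1. Problem Definition

A *feasible solution* is a vector of heat exchanges $q_{i,s,j,t}\ge0$ that vanishes for $s>t$ and satisfies

$$\sum_{j,t}q_{i,s,j,t}=\sigma_{i,s},\qquad \sum_{i,s}q_{i,s,j,t}=\delta_{j,t}.$$

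Its *matches* are the pairs $(i,j)$ with $\sum_{s,t}q_{i,s,j,t}>0$, and their number is to be minimized. We consider feasible instances in which every stream has positive load. Thus $R_k=0$ and $v^*\ge\max\{n,m\}$.

An instance has *precision* $\epsilon$ if all supplies and demands are integer multiples of $\epsilon$. For integer data, the Claim reads $O(\log n+\log h_{\max})$, which LKM assert explicitly in their Appendix E.

### 2.2. Maximum Heat Model

A *partial solution* is a vector $q\ge0$ that vanishes for $s>t$ and satisfies

$$\sum_{j,t}q_{i,s,j,t}\le\sigma_{i,s},\qquad \sum_{i,s}q_{i,s,j,t}\le\delta_{j,t},\qquad \sum_{i,j}\sum_{s\le u<t}q_{i,s,j,t}\le R_u\quad(u\in T).\tag{1}$$

For $M\subseteq H\times C$, let $f(M)$ be the largest total heat of a partial solution whose matches lie in $M$. This is the value of the linear program that LKM call $MHLP(M)$.

## 3. Performance Guarantees

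### 3.1. Computational Complexity

An algorithm is $\rho$-approximate if $v\le\rho v^*$ on every instance. A reduction from Label Cover excludes every fixed power of the ratio in the Claim. The other results do not depend on this reduction.

**Theorem 1.** *Fix $c>0$. Unless $\mathcal P=\mathcal{NP}$, no polynomial algorithm is $O((\log n+\log h_{\max})^c)$-approximate, even when all $\sigma_{i,s}$ and $\delta_{j,t}$ belong to $\{0,1\}$.*

**Proof:** See Appendix A. ∎

### 3.2. Approximation Algorithms

Table 2 compares the guarantees.

**Table 2: Performance guarantees**

| Heuristic | Stated by LKM | Proved here | Section |
|---|---|---|---|
| IG, $k=1$ | 1.5, tight | 1.5, tight | 4 |
| LHM-LP, lower bound | none | $\Omega(n)$ and $\Omega(k)$ | 6.1 |
| LHM-LP, upper bound | $O(\log n+\log(h_{\max}/\epsilon))$ | $\min\{n,\ m,\ 1+2\bar k\ln(h_{\max}/\epsilon)\}$ | 6.2 |

## 4. Single Temperature Interval Problem

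Let $k=1$. Algorithm IG has two phases.

1. While some hot stream and some cold stream have equal loads, match and remove them.
2. Sort the remaining streams on each side by non-increasing load. Repeatedly send as much heat as possible from the first unexhausted hot stream to the first unexhausted cold stream.

**Theorem 2 (LKM, Theorem 3).** *Algorithm IG always satisfies $v\le\frac32v^*$, and no smaller constant has this property.*

**Proof:** See Appendix B. ∎

## 5. Maximum Heat Computations

The residual capacities in (1) ensure that a partial solution can be completed. The corrected guarantee rests on the fact that the completion can be sparse.

**Lemma 3.**

*(a) Setting any entries of a feasible solution to zero gives a partial solution.*

*(b) For every partial solution $q$, there is a vector $q'\ge0$ with at most $N$ nonzero entries such that $q+q'$ is a feasible solution.*

**Proof:** See Appendix C. ∎

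## 6. Greedy Packing Heuristics

Algorithm LHM-LP starts from $M=\emptyset$. While $f(M)<\sum_ih_i$, it adds a pair $(i,j)\notin M$ that maximizes $f(M\cup\{(i,j)\})$. It returns $M$.

### 6.1. A Pathological Example

For an integer $p\ge2$, instance $I_p$ has $H=C=\{0,1,\dots,p\}$ and $p$ temperature intervals:

- Hot stream $0$ supplies $p$ units, and cold stream $0$ demands $p$ units, in every interval.
- Each hot stream $i\ge1$ supplies one unit in every interval.
- Each cold stream $j\ge1$ demands $p$ units in interval $j$ and nothing elsewhere.

A good solution lets each of the two large streams serve all small streams on the opposite side. LHM-LP instead matches the two large streams with each other. Undoing this choice pays only after two further matches, so the heuristic never starts to undo it.

**Theorem 4.** *On $I_p$, Algorithm LHM-LP uses $p^2+1$ matches however it breaks ties, whereas $v^*\le2p$. Since $n=p+1$, $h_{\max}=p^2$ and $\epsilon=1$, the Claim is false.*

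**Proof:** See Appendix D. ∎

Instance $I_p$ comes from ordinary process data. For an approach temperature $\Delta T_{\min}$, cool every hot stream from $p+\Delta T_{\min}$ to $\Delta T_{\min}$. Warm cold stream $0$ from $0$ to $p$, and cold stream $j\ge1$ from $p-j$ to $p-j+1$. Give the hot streams $i\ge1$ flow rate heat capacity $1$, and all other streams capacity $p$. Appendix D also gives a variant without pinch points.

### 6.2. Largest Heat Match First

By Lemma 3, some match always carries a $1/N$ fraction of the remaining heat. This gives the corrected guarantee.

**Theorem 5.** *On an instance of precision $\epsilon$, Algorithm LHM-LP uses*

$$v\le n+N\ln(h_{\max}/\epsilon)$$

*matches. Its approximation ratio is at most $\min\{n,\ m,\ 1+2\bar k\ln(h_{\max}/\epsilon)\}$.*

**Proof:** See Appendix D. ∎

When $\bar k$ is bounded, and in particular when $k$ is bounded, Theorem 5 gives the Claim even without its $\log n$ term. The factor $\bar k$ is necessary, since on $I_p$ we have $N=p^2+3p$ and $v/v^*>p/2>\bar k-1$.

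## 7. Discussion of Contributions

**The gap in the original proof.** LKM follow the analysis of greedy set cover. They note that the matches of an optimal solution suffice to exchange all the remaining heat $r$. They infer by averaging that one match gains at least $r/v^*$. This inference is valid for monotone submodular functions (Wolsey 1982), but $f$ is not submodular. After one iteration on $I_p$, we have $r/v^*\ge p/2$, while the best gain is $1$.

**The corrected guarantee.** Theorem 5 averages over a sparse completion of the current solution, and needs neither unit costs nor harmonic sums. The completion is the classical northwest corner rule, which Cerda et al. (1983) apply to heat integration. LKM already show that a completion exists. Lemma 3 reproves this and counts its entries. The geometric decay argument is the one used for maximum-capacity augmenting paths (Edmonds and Karp 1972).

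**The single interval guarantee.** The LKM proof of Theorem 2 needs two exchange lemmas: optimal solutions are forests, and equal loads may be matched without loss. Chen et al. (2025) begin with the same two reductions. Appendix B needs neither and never modifies an optimal solution. It keeps the LKM insight that equal-load pairs are the only obstacle to the ratio $3/2$, and expresses it through the standard identity for sums of reciprocal degrees. The tight example is a variant of theirs.

**The hardness result.** Decoding labels from short lists is standard in reductions from Label Cover, a problem introduced by Arora et al. (1997). Chakrabarty et al. (2015) represent labels by flow paths. Splitting a transit node into a supply and a demand is classical, and appears in Chen et al. (2025). The additional difficulty here is that every pair of streams may be matched at the same cost. Appendix A makes unwanted pairs expensive by tagging the streams with pairwise independent hash values (Carter and Wegman 1979).

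## 8. Conclusion

The logarithmic guarantee stated for LHM-LP fails in general. For $n=m$, the worst-case ratio is $\Theta(n)$, even with polynomially bounded integer data. A logarithmic guarantee does hold, with a short proof, when streams occupy a bounded number of intervals on average. Our upper and lower bounds in terms of $\bar k$ differ by the factor $\log(h_{\max}/\epsilon)$, and we do not know whether it can be removed. These worst-case results do not affect the numerical findings of LKM.

## References

Arora, S., L. Babai, J. Stern, Z. Sweedyk. 1997. The hardness of approximate optima in lattices, codes, and systems of linear equations. *J. Comput. Syst. Sci.* 54, 317–331.

Carter, J. L., M. N. Wegman. 1979. Universal classes of hash functions. *J. Comput. Syst. Sci.* 18, 143–154.

Cerda, J., A. W. Westerberg. 1983. Synthesizing heat exchanger networks having restricted stream/stream matches using transportation problem formulations. *Chem. Eng. Sci.* 38, 1723–1740.

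Cerda, J., A. W. Westerberg, D. Mason, B. Linnhoff. 1983. Minimum utility usage in heat exchanger network synthesis: A transportation problem. *Chem. Eng. Sci.* 38, 373–387.

Chakrabarty, D., C. Chekuri, S. Khanna, N. Korula. 2015. Approximability of capacitated network design. *Algorithmica* 72, 493–514. arXiv:1009.5734.

Chen, Y., S. Li, Z. Liang. 2025. Complexity and approximation algorithms for fixed charge transportation problems. arXiv:2504.18037.

Dinur, I., D. Steurer. 2014. Analytical approach to parallel repetition. *Proc. STOC*, 624–633. Numbering as in arXiv:1305.1979.

Edmonds, J., R. M. Karp. 1972. Theoretical improvements in algorithmic efficiency for network flow problems. *J. ACM* 19, 248–264.

Furman, K. C., N. V. Sahinidis. 2001. Computational complexity of heat exchanger network synthesis. *Comput. Chem. Eng.* 25, 1371–1390.

Furman, K. C., N. V. Sahinidis. 2004. Approximation algorithms for the minimum number of matches problem in heat exchanger network synthesis. *Ind. Eng. Chem. Res.* 43, 3554–3565.

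Hoffman, A. J., J. B. Kruskal. 1956. Integral boundary points of convex polyhedra. *Linear Inequalities and Related Systems*, Princeton University Press, 223–246.

Letsios, D., R. Baltean-Lugojan, F. Ceccon, M. Mistry, J. Wiebe, R. Misener. 2020. Approximation algorithms for process systems engineering. *Comput. Chem. Eng.* 132, 106599. arXiv:1909.12328.

Letsios, D., G. Kouyialis, R. Misener. 2018. Heuristics with performance guarantees for the minimum number of matches problem in heat recovery network design. *Comput. Chem. Eng.* 113, 57–85. Numbering as in arXiv:1709.04688.

Papoulias, S. A., I. E. Grossmann. 1983. A structural optimization approach in process synthesis II: Heat recovery networks. *Comput. Chem. Eng.* 7, 707–721.

Wolsey, L. A. 1982. An analysis of the greedy algorithm for the submodular set covering problem. *Combinatorica* 2, 385–393.

## Appendix A. Hardness Reduction

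A *Label Cover* instance consists of a bipartite multigraph with sides $X,Y$, an alphabet $\Sigma$, and a possibly partial map $\pi_e:\Sigma\to\Sigma$ for each edge $e$. A labeling $\lambda:X\cup Y\to\Sigma$ *satisfies* $e=(x,y)$ if $\pi_e(\lambda(x))=\lambda(y)$. The *value* of the instance is the largest fraction of edges that one labeling satisfies.

We use the following result (Dinur and Steurer 2014, Corollary 1.4). *For every constant $c'>0$, given an instance of size $g$ with $|\Sigma|\le g$, it is $\mathcal{NP}$-hard to distinguish value $1$ from value at most $(\log g)^{-c'}$.*

**Proof of Theorem 1.**

*Preprocessing.* Take $3g^2$ disjoint copies of the instance, which preserves its value. Let $D\ge3g^2\ge3|\Sigma|^2$ be the resulting number of edges. Replace each vertex by as many clones as its degree. Replace each edge by all edges between clones of its ends, with the same map. Each side now has $D$ vertices, and a labeling that satisfied all edges extends to one that still does.

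Define a *random edge* by choosing an old edge uniformly, and then a uniform clone of each end. Each end of a random edge is uniform on its side. If some labeling of the clones satisfies a random edge with probability $\eta$, then the original value is at least $\eta$. To see this, let each old vertex independently copy the label of a random clone.

*Construction.* Choose a prime $P$ with $12D^3\le P\le24D^3$, and regard $\Sigma$ as a subset of $\mathbb Z_P$. A *tagging* is a tuple

$$\omega=(z_0,z_1,\varphi_2,\varphi_3,\varphi_4,z_5,z_6),$$

where each $z_\ell$ belongs to $\mathbb Z_P$ and each $\varphi_\ell$ is one of the $P^2$ affine maps of $\mathbb Z_P$. A uniformly random affine map takes independent uniform values at any two distinct points.

A stream is a quadruple (layer, name, tag, tag). Odd layers are hot and even layers are cold. Create one temperature interval for each edge $e=(x,y)$ and each tagging $\omega$. In that interval, exactly the following streams are active, each with one unit of heat. Here $a$ ranges over the domain of $\pi_e$, and $b$ ranges over $\Sigma$.

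| Hot | Cold |
|---|---|
| $S_1=(1,x,z_0,z_1)$ | $S_2(a)=(2,a,z_1,\varphi_2(a))$ |
| $S_3(a)=(3,a,\varphi_2(a),\varphi_3(\pi_e(a)))$ | $S_4(b)=(4,b,\varphi_3(b),\varphi_4(b))$ |
| $S_5(b)=(5,b,\varphi_4(b),z_5)$ | $S_6=(6,y,z_5,z_6)$ |

The instance contains the streams that are active in some interval, and its size is polynomial in $g$. Every interval is balanced. Hence the instance is feasible, and no feasible solution moves heat between intervals.

The *links* of an interval are the following pairs:

$$S_1S_2(a),\qquad S_3(a)S_2(a),\qquad S_3(a)S_4(\pi_e(a)),\qquad S_5(b)S_4(b),\qquad S_5(b)S_6.$$

The two streams of a link share a tag. For fixed $e$ and uniform $\omega$, the four tags of any other hot-cold pair in the table are independent and uniform.

*Value 1 implies few matches.* Let $\lambda$ satisfy every edge. In interval $(e,\omega)$, put $a=\lambda(x)$ and $b=\lambda(y)$. Send one unit through each of $S_1S_2(a)$, $S_3(a)S_4(b)$ and $S_5(b)S_6$. Serve the other active streams through $S_3(a')S_2(a')$ for $a'\ne a$, and through $S_5(b')S_4(b')$ for $b'\ne b$.

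Each match used is determined by its layers, its names and three tags. Between layers 1 and 2 the names are $(x,\lambda(x))$, and between layers 5 and 6 they are $(\lambda(y),y)$. Therefore

$$v^*\le(2D+3|\Sigma|^2)P^3\le3DP^3.$$

*Few matches imply a large value.* Suppose a feasible solution has match set $M$ with $|M|\le\gamma DP^3$, where $\gamma\le D$. For a tagging $\omega$, define the lists

$$L_\omega(x)=\{a\in\Sigma:(S_1,S_2(a))\in M\},\qquad L_\omega(y)=\{b\in\Sigma:(S_5(b),S_6)\in M\}.$$

The formulas for $S_1,S_2,S_5,S_6$ do not involve $\pi_e$, so each list depends only on $\omega$ and its vertex.

Choose a random edge $e=(x,y)$ and an independent uniform tagging $\omega$. We bound two bad events.

1. The interval has at most $(2|\Sigma|+1)^2\le3D$ hot-cold pairs. Each pair other than a link belongs to $M$ with probability at most $|M|/P^4$. So $M$ contains such a pair with probability at most $3\gamma D^2/P\le1/4$.
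2. A fixed match contributes a label to $L_\omega(x)$ or $L_\omega(y)$ only if one vertex and three independent tags take prescribed values. This has probability at most $1/(DP^3)$. So $|L_\omega(x)|+|L_\omega(y)|$ has mean at most $\gamma$, and exceeds $4\gamma$ with probability at most $1/4$.

With probability at least $1/2$, neither event occurs. In that case, only links carry heat in the interval, and $|L_\omega(x)|\,|L_\omega(y)|\le4\gamma^2$.

Now follow the heat. Stream $S_1$ sends a positive amount to some $S_2(a)$. Then $S_3(a)$ cannot send its whole unit to $S_2(a)$, so it sends heat to $S_4(b)$, where $b=\pi_e(a)$. Likewise, $S_5(b)$ cannot send its whole unit to $S_4(b)$, so it sends heat to $S_6$. Thus $a\in L_\omega(x)$ and $\pi_e(a)\in L_\omega(y)$.

Draw $\omega$ uniformly, and label each vertex independently with a uniform member of its list, or arbitrarily if the list is empty. This labeling satisfies a random edge with probability at least $1/(8\gamma^2)$. Hence the original value is at least $1/(8\gamma^2)$.

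*Separation.* On the constructed instances, an algorithm as in the theorem has ratio at most $\rho=K(\log g)^c$ for a constant $K$. If the value is $1$, it returns at most $3\rho DP^3$ matches. Conversely, for large $g$ we have $3\rho\le D$, so any solution this small implies value at least $1/(72\rho^2)>(\log g)^{-(2c+1)}$. The algorithm therefore decides the Dinur–Steurer problem with $c'=2c+1$. ∎

## Appendix B. Single Temperature Interval Problem

**Proof of Theorem 2.** Let the first phase of IG make $d$ matches. It pairs as many streams as possible of each load, so there are never more than $d$ disjoint hot-cold pairs with equal loads. Every match of IG exhausts a stream, and the first $d$ matches exhaust two. Hence $v\le n+m-d$.

Let $M^*$ be an optimal set of matches, in which hot stream $i$ has $\alpha_i\ge1$ matches and cold stream $j$ has $\beta_j\ge1$. For $(i,j)\in M^*$, we have $1/\alpha_i+1/\beta_j\le3/2$ unless $\alpha_i=\beta_j=1$, when the sum is $2$. These exceptional matches are disjoint and join equal loads, so there are at most $d$ of them. Therefore

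$$v+d\ \le\ n+m\ =\sum_{(i,j)\in M^*}\Big(\frac1{\alpha_i}+\frac1{\beta_j}\Big)\ \le\ \frac32v^*+\frac d2,$$

which gives $v\le\frac32v^*$.

For tightness, take $p\ge2$ hot streams of load $p+1$, together with $p$ cold streams of load $p$ and $p$ cold streams of load $1$. Each hot stream can serve one cold stream of each kind, so $v^*=2p$.

The first phase of IG does nothing. In the second phase, a match exhausts two streams only when a hot prefix sum equals a cold prefix sum. For $1\le i<p$, the hot prefix sum $i(p+1)$ is below $p^2$ and is not divisible by $p$. All cold prefix sums below $p^2$ are divisible by $p$. So only the last match exhausts two streams. Thus $v=3p-1$ and $v/v^*\to3/2$. ∎

## Appendix C. Maximum Heat Computations

**Proof of Lemma 3.** Let $q\ge0$ vanish for $s>t$, and let $\sigma',\delta'$ be the supplies and demands left after subtracting its exchanges. For each $u\in T$,

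$$\sum_i\sum_{s\le u}\sigma'_{i,s}-\sum_j\sum_{t\le u}\delta'_{j,t}\ =\ R_u-\sum_{i,j}\sum_{s\le u<t}q_{i,s,j,t}.\tag{2}$$

(a) For a feasible solution, the left side of (2) is zero, so all constraints in (1) hold with equality. Setting entries to zero preserves the inequalities.

(b) For a partial solution, we have $\sigma',\delta'\ge0$. Both sides of (2) are nonnegative, and they vanish for $u=k$. So $\sigma'$ and $\delta'$ have the same total $r$.

Cut $[0,r)$ into consecutive half-open pieces of lengths $\sigma'_{i,s}$, in order of non-decreasing $s$. Cut it a second time into pieces of lengths $\delta'_{j,t}$, in order of non-decreasing $t$. Let $q'_{i,s,j,t}$ be the length of the overlap of hot piece $(i,s)$ and cold piece $(j,t)$.

Then $q'$ uses exactly the remaining supplies and demands. By (2), the cold pieces of intervals $1,\dots,u$ lie within the hot pieces of those intervals, so $q'$ vanishes for $s>t$. Finally, the nonempty overlaps have distinct right endpoints, and each is the right endpoint of a nonempty piece. There are at most $N$ such pieces. ∎

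## Appendix D. Greedy Packing Heuristics

**Proof of Theorem 4.** Throughout, $i,j\in\{1,\dots,p\}$. Send one unit through each pair $(i,0)$ in every interval, and $p$ units through each pair $(0,j)$ in interval $j$. This solution is feasible, so $v^*\le2p$.

Every interval has supply and demand $2p$. Hence all $R_u$ vanish and no heat moves between intervals. On its own, $(0,0)$ carries $p^2$ units, each $(i,0)$ or $(0,j)$ carries $p$ units, and each $(i,j)$ carries one unit. So LHM-LP first selects $(0,0)$.

Suppose that the current set is $M=\{(0,0)\}\cup F$ with $F\subseteq\{1,\dots,p\}^2$. All these matches can carry their maximum heat simultaneously, so

$$f(M)=p^2+|F|.$$

There are three kinds of candidate match:

- Adding $(i,0)$ gains nothing, since $(i,0)$ and $(0,0)$ together carry at most $c_0=p^2$.
- Adding $(0,j)$ gains nothing, since $(0,j)$ and $(0,0)$ together carry at most $h_0=p^2$.
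- Adding $(i,j)\notin F$ gains one unit.

The heuristic therefore enlarges $F$ until $f(M)=2p^2$, that is, until $|F|=p^2$. ∎

**Remark (no pinch points).** Multiply the data of $I_p$ by $p+2$. Add a hot stream with one unit in interval $1$, and a cold stream with one unit in interval $p$. Now $R_u=1$ for all $u<p$, and $v^*\le2p+1$.

Let $\tilde f$ be the new maximum heat function, and let $M'$ consist of the pairs of $M$ that join old streams. At most $p-1$ units move between intervals, and at most two units involve the new streams. Hence

$$(p+2)f(M')\le\tilde f(M)\le(p+2)f(M')+p+1.$$

Every strict comparison in the preceding proof is between integers, so it persists for $\tilde f$. Thus LHM-LP still selects at least $p^2+1$ matches.

The last proof uses the integrality theorem for transportation problems (Hoffman and Kruskal 1956). *A feasible transportation problem with integer supplies and demands, any set of forbidden arcs and any linear objective has an integral optimal solution.*

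**Proof of Theorem 5.** By Lemma 3, $f(M)$ is the largest heat that a feasible solution sends through the pairs of $M$. This is the optimum of a transportation problem with objective coefficients $0$ and $1$. So $f(M)$ is a multiple of $\epsilon$.

Let $M$ be the set held after $\ell$ iterations, and put $r_\ell=\sum_ih_i-f(M)$. Suppose $r_\ell>0$. Take a partial solution $q$ attaining $f(M)$, and its completion $q'$ from Lemma 3(b). Some entry of $q'$ is at least $r_\ell/N$. By Lemma 3(a), adding only this entry to $q$ gives a partial solution, which uses at most one pair outside $M$. The greedy choice gains at least as much, so

$$r_{\ell+1}\le(1-1/N)\,r_\ell.$$

Thus $r_0>r_1>\dots>r_v=0$ are multiples of $\epsilon$, and $r_0\le nh_{\max}$. If $v>n$, then

$$n\epsilon\ \le\ r_{v-n}\ \le\ nh_{\max}\,e^{-(v-n)/N},$$

which rearranges to $v\le n+N\ln(h_{\max}/\epsilon)$. If $v\le n$, the same bound holds because $h_{\max}\ge\epsilon$.

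Finally, $v^*\ge\max\{n,m\}$ gives $n\le v^*$ and $N\le2\bar kv^*$. It also gives $v\le nm\le\min\{n,m\}\,v^*$. The stated ratio follows. ∎
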